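\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\phi}{\varphi}
\renewcommand{\labelenumi}{(\roman{enumi})}
\newcommand{\agt}{\mathcal{I}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\sh}{\mathbin{\triangleright}}
\newcommand{\oi}{\bar{\imath}}
\newcommand{\cut}{\mathsf{cut}}
\newcommand{\goal}{\mathsf{goal}}
\newcommand{\Twin}{\mathsf{Twin}}
\newcommand{\Hub}{\mathsf{Hub}}
\newcommand{\Grid}{\mathsf{Grid}}
\newcommand{\Rec}{\mathsf{Rec}}
\newcommand{\All}{\mathsf{A}}
\newcommand{\Ex}{\mathsf{E}}
\newcommand{\up}{\mathrm{up}}
\newcommand{\rt}{\mathrm{rt}}

\title{Completeness and Complexity of Knowledge Pooling}
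\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Dong's logics of knowledge pooling, a sender passes on the formulas she knows. Strong completeness was claimed for two of these logics, and decidability was left open. We show that the claims fail as stated, and we determine which of the logics are decidable and what kind of proof system each admits. We assume finitely many agents, at least two, and infinitely many atoms. The update is the local one of the original definition, and to avoid circularity the shared formulas are those of basic epistemic logic. The static logics have a finitary, weakly complete axiomatization and are decidable in doubly exponential time. The full dynamic language has a strongly complete labelled calculus with one infinitary rule. No effective system can replace this calculus: validity is $\Pi^1_1$-complete for each of the languages with the sharing operator.
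\end{abstract}

\section{Motivation}

What does a receiver learn when a sender tells him everything she knows? Can the effects of such a disclosure always be established by a proof, or checked by an algorithm? These questions have to be answered before a logic of communication can be used to verify that a disclosure is permissible.

Dong~\cite{dong} introduced a family of logics for this purpose. They contain a static modality $K^a_b$, for what $b$ knows given the knowledge of $a$, and a dynamic modality $[a\sh b]$, for the act by which $a$ shares her knowledge with $b$. Other logics of pooling intersect accessibility relations~\cite{aw,bs}. Here only what can be put into formulas is transmitted.

\begin{example}[Encrypted Record]\label{ex:record}
A sensitive bit $p$ is encrypted with a key $q$. A server $a$ holds the key, and a customer $b$ holds the sum of the two bits modulo~$2$. Write a state as the pair of values of $p$ and $q$. The information of the agents is given by the partitions
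\[
a:\ \{00,10\},\ \{01,11\}\qquad\qquad b:\ \{00,11\},\ \{10,01\}.
\]
Neither agent knows whether $p$. Once the server has shared its knowledge, the customer does.
\end{example}

The main theorems of~\cite{dong} assert that a system $\mathbf{AK}$ for $K^a_b$ and a system $\mathbf{IKS}$ for $[a\sh b]$ are sound and strongly complete. Each system has an axiom with a disjunction over all formulas, and decidability and complexity are left open. We will use Example~\ref{ex:record} to show that neither theorem holds as stated. This raises the following question.

\begin{center}
{\bf Research Question:} What kind of complete proof system does knowledge pooling admit?
\end{center}

We answer it for all seven languages of~\cite{dong}.

\begin{theorem}[Main Theorem]\label{thm:main}
Assume finitely many agents, at least two, and a countably infinite set of atoms. Under the semantics of Section~\ref{sec:theory}, in which basic epistemic formulas are shared and updates are local, the following hold.
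\begin{enumerate}
\item The static languages $\LL_{AK}$ and $\LL_{DK}$ have a sound and weakly complete finitary axiomatization, and their validity problems are in {\sc 2ExpTime}.
\item The largest language $\LL_{DKR}$ has a sound and strongly complete labelled calculus with one infinitary rule.
\item Validity is $\Pi^1_1$-complete for each of $\LL_{IKS}$, $\LL_{AKS}$, $\LL_{DKS}$ and $\LL_{DKR}$. So none of these logics is recursively axiomatizable. Their validities over finite models are not recursively enumerable either.
\end{enumerate}
\end{theorem}

The seventh language is that of multi-agent S5. Part (i) cannot be upgraded to finitary strong completeness, because compactness fails. Two agents are needed in (iii), since $[a\sh a]$ changes nothing.

Most of the work goes into (iii). The language $\LL_{IKS}$ has no common knowledge, iteration or nominals, so it has no evident way to say that something happens after finitely many steps. We obtain this from the update. If two states are indistinguishable by formulas, and become distinguishable after a local change, then a formula of finite depth must be able to reach the place of the change.

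Section~\ref{sec:theory} fixes the semantics and examines the earlier systems. Section~\ref{sec:ax} proves (i) and (ii), and Section~\ref{sec:complexity} proves (iii). Section~\ref{sec:related} discusses related work and the sources of our methods, and Section~\ref{sec:con} concludes.

\section{Theory of Knowledge Sharing}\label{sec:theory}

\subsection{Static Information}

Fix a countably infinite set $Prop$ of atoms and a finite set $\agt$ of at least two agents.

\begin{definition}[Languages]
The language $\LL_{DKR}$ is given by
\[
\phi::=p\mid\neg\phi\mid\phi\wedge\phi\mid K_a\phi\mid K^a_b\phi\mid D_G\phi\mid[a\sh b]\phi\mid R^i_G\phi,
\]
where $p\in Prop$, $a,b\in\agt$ and $\emptyset\ne G\subseteq\agt$. The fragment $\LL_{IK}$ has only the modalities $K_a$, and its formulas are called \emph{basic}. Adding $K^a_b$ gives $\LL_{AK}$, and adding $D_G$ as well gives $\LL_{DK}$. Adding $[a\sh b]$ to these three gives $\LL_{IKS}$, $\LL_{AKS}$ and $\LL_{DKS}$. We write $\hat K_a$ for $\neg K_a\neg$.
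\end{definition}

\begin{definition}[Models]
A model $M=\langle W,\{R_a\}_{a\in\agt},V\rangle$ has a non-empty set $W$ of states, an equivalence relation $R_a$ on $W$ for each agent, and a valuation $V:Prop\to2^W$. The classes $R_a[w]$ are the \emph{$a$-cells}. Put
\[
K_aw=\{\psi\in\LL_{IK}\mid M,w\models K_a\psi\},
\]
and let $s\equiv_{a:w}u$ mean that $s$ and $u$ agree on all formulas in $K_aw$. The formulas $K_a\phi$, $D_G\phi$ and $K^a_b\phi$ are true at $w$ when $\phi$ is true throughout $R_a[w]$, $\bigcap_{a\in G}R_a[w]$ and $(R_b\cap{\equiv_{a:w}})[w]$, respectively.
\end{definition}

In~\cite{dong}, $K_aw$ is called the agent's basic knowledge, but its members are taken from a language that contains $K^a_b$. Read literally, the truth definition is then circular. We restrict $K_aw$ to $\LL_{IK}$. This is the usual convention for sharing formulas; see~\cite{gk24}, where it is shown that such a circular definition can leave truth values undetermined. We point out below which results do not depend on the convention.

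Write $w\approx_au$ when $K_aw=K_au$. Clearly $R_a\subseteq{\approx_a}$.

\begin{lemma}\label{lem:approx}
$w\equiv_{a:w}u$ if and only if $w\approx_au$.
\end{lemma}
\begin{proof}
The state $w$ satisfies all of $K_aw$, so the left side says that $u$ does too. This follows from $w\approx_au$ by reflexivity. Conversely, for basic $\psi$, the set $K_aw$ contains whichever of $K_a\psi$ and $\neg K_a\psi$ is true at $w$.
\end{proof}

\subsection{Dynamic Information}

\begin{definition}[Updated Models, {\cite[Section 2.2]{dong}}]\label{def:update}
The \emph{$(a\sh b)$-update of $M$ at $w$} divides the cell $R_b[w]$ according to $\equiv_{a:w}$ and changes nothing else. The formula $[a\sh b]\phi$ is true at $w$ when $\phi$ is true at $w$ after this update. The formula $R^i_G\phi$ is true at $w$ when $\phi$ is true at $w$ after \emph{resolving $G$}, that is, after replacing each $R_c$ with $c\in G$ by $\bigcap_{a\in G}R_a$.
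\end{definition}

By Lemma~\ref{lem:approx}, the $b$-cell of $w$ after the $(a\sh b)$-update at $w$ is $\{u\in R_b[w]\mid u\approx_aw\}$. We write $\Gamma\models\phi$ when $\phi$ is true at every state of every model at which $\Gamma$ is true.

\subsection{Limits of the Systems {\bf AK} and {\bf IKS}}

\begin{proposition}\label{prop:fail}
Let $a\neq b$.
\begin{enumerate}
\item The instance $[a\sh b]K_a\phi\leftrightarrow K_a[a\sh b]\phi$ of the axiom $\mathsf{Int}^-$ of $\mathbf{IKS}$ is not valid in general.
\item Neither $\LL_{AK}$ nor $\LL_{IKS}$ is compact.
\end{enumerate}
\end{proposition}
\begin{proof}
Take the model of Example~\ref{ex:record}. Further atoms are false, and further agents have the identity relation. Every set of states is defined by a Boolean formula. Hence, in this model and in all its updates, the classes of $\equiv_{c:w}$ are $R_c[w]$ and the remaining singletons.

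(i) Let $\phi=K_bp\vee K_b\neg p$. The update at any state divides its $b$-cell into singletons, so $K_a[a\sh b]\phi$ holds at $00$. The update at $00$ leaves the cell $\{10,01\}$ intact. So $\phi$ remains false at $10$, and $[a\sh b]K_a\phi$ fails at $00$.

(ii) Let $\theta$ be $K^a_b\neg p$ or $[a\sh b]K_b\neg p$, and put
\[
\Gamma=\{\hat K_bp,\ \theta\}\cup\{K_a\psi\to K_b\psi\mid\psi\in\LL_{IK}\}.
\]
If $\Gamma$ held at $w$, some $p$-state of $R_b[w]$ would satisfy all of $K_aw$, contradicting $\theta$. Given a finite subset of $\Gamma$, choose as $q$ an atom other than $p$ that does not occur in it. Flipping the second bit preserves all relations and all atoms but $q$. So $11$ and $10$ agree on formulas without $q$, and $K_a\psi\to K_b\psi$ holds at $00$ for all such $\psi$. The formulas $\hat K_bp$ and $\theta$ also hold at $00$.
\end{proof}

Thus $\mathbf{IKS}$ is not sound for Definition~\ref{def:update}. Moreover, consistency is defined in~\cite{dong} through finite subsets, so soundness and strong completeness of either system would imply compactness. Our convention on $K_aw$ is not the cause. The proof works equally if each logic may share all of its own formulas and $\psi$ ranges over these.

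\section{Axiomatization and Completeness}\label{sec:ax}

\subsection{System {\bf SK} of Static Knowledge}

Fix one of the languages $\LL_{AK}$ and $\LL_{DK}$. We let $\kappa,\lambda$ range over its modalities and write $\Box_\lambda$ for $\lambda$ inside formulas. Assign to each modality a pair $(G_\lambda,F_\lambda)$ of groups:
\[
K_b\mapsto(\{b\},\{b\}),\qquad K^a_b\mapsto(\{b\},\{a,b\}),\qquad D_G\mapsto(G,G).
\]
By Lemma~\ref{lem:approx}, $\Box_\lambda$ is the box of the equivalence relation
\begin{equation}\label{eq:rel}
\bigcap_{a\in G_\lambda}R_a\ \cap\bigcap_{a\in F_\lambda}{\approx_a}.
\end{equation}
Let $\kappa\le\lambda$ mean that $G_\kappa\subseteq G_\lambda$ and $F_\kappa\subseteq F_\lambda$. The system $\mathbf{SK}$ is given in Figure~\ref{fig:sk}. It has no rule of uniform substitution.

\begin{figure}[ht]
\centering
\fbox{\begin{tabular}{ll}
({\sf PL}) & All instances of tautologies, and modus ponens\\
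({\sf S5}) & The S5 axioms and necessitation for each $\Box_\lambda$\\
({\sf Mono}) & $\Box_\kappa\phi\to\Box_\lambda\phi$, where $\kappa\le\lambda$\\
({\sf Share}) & $K_a\psi\to K^a_b\psi$, where $\psi$ is basic
\end{tabular}}
\caption{Axiomatization {\bf SK}}\label{fig:sk}
\end{figure}

\begin{theorem}\label{thm:static}
For $\LL_{AK}$ and for $\LL_{DK}$, the system $\mathbf{SK}$ derives exactly the valid formulas, and validity is in {\sc 2ExpTime}.
\end{theorem}

Soundness is immediate from (\ref{eq:rel}). For completeness, we first satisfy a consistent formula in a finite structure in which every modality has its own relation. We then turn this structure into a model.

\begin{definition}[Pre-models]
A \emph{pre-model} is a Kripke model with an equivalence relation $Q_\lambda$ interpreting each $\Box_\lambda$, such that:
\begin{itemize}
\item[(P1)] $Q_\lambda\subseteq Q_\kappa$ whenever $\kappa\le\lambda$;
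\item[(P2)] if $nQ_\lambda n'$ and $a\in F_\lambda$, then $n$ and $n'$ agree on $K_a\psi$ for every basic $\psi$.
\end{itemize}
We write $Q_a$ for $Q_{K_a}$.
\end{definition}

Condition (P2) concerns formulas of every depth, and ordinary filtration need not preserve it. We therefore use sets of types, as in~\cite{artale}.

\begin{definition}[Mosaics]
Let $\Phi$ be the set of subformulas of $\phi$. A \emph{type} is a set $\tau\subseteq\Phi$ that respects $\neg$ and $\wedge$, and contains $\chi$ whenever it contains some $\Box_\lambda\chi$. Write $\tau\sim_\lambda\tau'$ when $\tau$ and $\tau'$ contain the same formulas $\Box_\kappa\chi$ with $\kappa\le\lambda$. A \emph{mosaic} is a non-empty set of types that agree on atoms. For mosaics, write $\mu\sim_a\mu'$ when each type in either one is $\sim_{K_a}$-related to a type in the other.

For a set $\mathcal S$ of mosaics, the structure $N(\mathcal S)$ has the states $(\tau,\mu)$ with $\tau\in\mu\in\mathcal S$. The atoms true at $(\tau,\mu)$ are those in $\tau$, and
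\[
(\tau,\mu)\,Q_\lambda\,(\tau',\mu')\quad\text{iff}\quad\tau\sim_\lambda\tau'\text{ and }\mu\sim_a\mu'\text{ for all }a\in F_\lambda.
\]
The set $\mathcal S$ is \emph{good} if, for every state $(\tau,\mu)$ and every $\Box_\lambda\chi\in\Phi\setminus\tau$, some $Q_\lambda$-related state has a type without $\chi$.
\end{definition}

\begin{lemma}[Truth Lemma]\label{lem:truth}
If $\mathcal S$ is good and non-empty, then $N(\mathcal S)$ is a finite pre-model, and a formula of $\Phi$ is true at $(\tau,\mu)$ iff it belongs to $\tau$.
\end{lemma}
\begin{proof}
The $Q_\lambda$ are equivalence relations and satisfy (P1) by definition. The claim about truth follows by induction. If $\Box_\lambda\chi\in\tau$, then the type of every $Q_\lambda$-related state contains $\Box_\lambda\chi$ and hence $\chi$. If $\Box_\lambda\chi\notin\tau$, goodness provides a witness.

For (P2), regard $\langle\mathcal S,\{\sim_a\}_{a\in\agt}\rangle$ as a model, in which a mosaic satisfies the atoms of its types. The projection $(\tau,\mu)\mapsto\mu$ is a bounded morphism from the relations $Q_a$ to the relations $\sim_a$; the back condition is the definition of $\sim_a$. So, for basic $\psi$, the truth of $K_a\psi$ at $(\tau,\mu)$ depends only on the $\sim_a$-class of $\mu$.
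\end{proof}

\begin{lemma}\label{lem:good}
If $\phi$ is $\mathbf{SK}$-consistent, then $\phi\in\tau\in\mu\in\mathcal S$ for some $\tau$, $\mu$ and good $\mathcal S$.
\end{lemma}
\begin{proof}
Let $\Gamma,\Delta$ range over maximally consistent sets. Put $\tau(\Gamma)=\Gamma\cap\Phi$ and
\[
\mu(\Gamma)=\{\tau(\Delta)\mid\Delta\cap\LL_{IK}=\Gamma\cap\LL_{IK}\}.
\]
It suffices to show that the set $\mathcal S$ of all $\mu(\Gamma)$ is good. Every state of $N(\mathcal S)$ has the form $(\tau(\Gamma),\mu(\Gamma))$. If $\Box_\lambda\chi\notin\Gamma$, there is as usual a maximally consistent $\Gamma'$ containing $\neg\chi$ and all $\theta$ with $\Box_\lambda\theta\in\Gamma$. Positive and negative introspection together with {\sf Mono} give $\tau(\Gamma)\sim_\lambda\tau(\Gamma')$.

Let $a\in F_\lambda$. By introspection and {\sf Mono} or {\sf Share}, the sets $\Gamma$ and $\Gamma'$ contain the same basic formulas $K_a\psi$. Let $\Delta$ have the same basic formulas as $\Gamma$. Then
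\[
(\Gamma'\cap\LL_{IK})\cup\{\theta\mid K_a\theta\in\Delta\}
\]
is consistent. Otherwise $K_a\neg\psi\in\Delta$ for some basic $\psi\in\Gamma'$. This formula would belong to $\Gamma$ and then to $\Gamma'$, contradicting the axiom T. Extend the displayed set to a maximally consistent $\Delta'$. Then $\tau(\Delta')\in\mu(\Gamma')$ and $\tau(\Delta)\sim_{K_a}\tau(\Delta')$. The same argument applies with $\Gamma$ and $\Gamma'$ exchanged, so $\mu(\Gamma)\sim_a\mu(\Gamma')$. Thus $(\tau(\Gamma'),\mu(\Gamma'))$ is the required witness.
\end{proof}

It remains to make $\approx_a$ coincide with a prescribed relation. Fresh atoms can separate states, but they must not separate states that have to stay $\approx_a$-related. We give each prescribed class an infinite name, and arrange that every cell realizes all finite prefixes of names for the other agents.

\begin{lemma}[Realization]\label{lem:real}
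A formula that is true somewhere in a finite pre-model is satisfiable.
\end{lemma}
\begin{proof}
Let $\phi$ be true at $n_0$ in the finite pre-model $N$. A \emph{tag} is a tuple $t=(t_a)_{a\in\agt}$ of finite binary strings. We build a countable tree $T$ in which each node $u$ carries a state $\ell(u)$ of $N$ and a tag. The root carries $n_0$ and any tag. A node $u$ has one child for each triple $(\lambda,n,t)$ with $\ell(u)Q_\lambda n$. This child carries $n$ and $t$, and the edge to it has colour $\lambda$.

Let $uR_av$ hold when $a\in G_\lambda$ for every colour $\lambda$ on the undirected simple path from $u$ to $v$. Define $E_a$ in the same way, using $F_\lambda$. These are equivalence relations, and $R_a\subseteq E_a$. Each $E_a$-class is a subtree and has a top node. Give the countably many $E_a$-classes pairwise different names in $\{0,1\}^{\mathbb N}$, so that the name of a class extends the $a$-component of the tag of its top node. Let $\nu_a(u)$ be the name of the class of $u$.

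Choose distinct atoms $q_{a,j}$ ($a\in\agt$, $j\in\mathbb N$) not occurring in $\phi$. Make $q_{a,j}$ true at $u$ iff bit $j$ of $\nu_a(u)$ is $1$. All other atoms are evaluated as at $\ell(u)$. We claim that ${\approx_a}=E_a$ in this model.

The function $\nu_a$ is constant on $a$-cells. So $u\approx_av$ implies $\nu_a(u)=\nu_a(v)$, and hence $uE_av$.

Conversely, let $uE_av$ and let $\psi$ be basic. Take $k$ greater than every $j$ such that some $q_{b,j}$ occurs in $\psi$. Let $N_k$ be the model of all pairs $(n,t)$, where $n$ is a state of $N$ and $t$ is a tag whose strings have length $k$. Two pairs $(n,t)$ and $(n',t')$ are $b$-related when $nQ_bn'$ and $t_b=t'_b$. The atoms $q_{b,j}$ with $j<k$ are read from $t_b$, and the other atoms from $n$. The map
\[
f(x)=\bigl(\ell(x),(\nu_b(x){\restriction}k)_{b\in\agt}\bigr)
\]
is a bounded morphism from $T$ to $N_k$ for the agents' relations and the atoms of $\psi$:
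\begin{itemize}
\item If $xR_by$, then $\ell(x)Q_b\ell(y)$ by (P1), and $\nu_b(x)=\nu_b(y)$.
\item If $(n,t)$ is $b$-related to $f(x)$, let $y$ be the child of $x$ for $(K_b,n,t)$. Then $xR_by$ and $\nu_b(y)=\nu_b(x)$. For $c\neq b$, the node $y$ is the top of its $E_c$-class, so $\nu_c(y)$ extends $t_c$. Hence $f(y)=(n,t)$.
\end{itemize}
By (P2), applied along the path from $u$ to $v$, the states $\ell(u)$ and $\ell(v)$ agree on all basic formulas $K_a\chi$. Since $N$ is finite, the Hennessy--Milner theorem~\cite{brv} shows that $Q_a[\ell(u)]$ and $Q_a[\ell(v)]$ contain the same states up to bisimilarity for the relations $Q_b$. If $n$ and $n'$ are bisimilar, so are $(n,t)$ and $(n',t)$ in $N_k$. As $\nu_a(u)=\nu_a(v)$, the $a$-cells of $f(u)$ and $f(v)$ therefore contain the same states up to bisimilarity. So $u$ and $v$ agree on $K_a\psi$. This proves the claim.

By the claim, the relation (\ref{eq:rel}) holds between two nodes iff every colour $\kappa$ on the path between them satisfies $\lambda\le\kappa$. So $\ell$ is a bounded morphism from this relation to $Q_\lambda$. The forth condition follows from (P1), and the children of colour $\lambda$ give the back condition. Since $\ell$ preserves the atoms of $\phi$, the root satisfies $\phi$.
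\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:static}]
By soundness and Lemmas~\ref{lem:truth}--\ref{lem:real}, the following are equivalent: $\phi$ is satisfiable; $\phi$ is consistent; $\phi$ belongs to a type of a mosaic in a good set. This gives completeness. To decide the last condition, start from the set of all mosaics, which has at most $2^{2^{|\Phi|}}$ members. Repeatedly delete a mosaic $\mu$ for which some state $(\tau,\mu)$ lacks a required witness. No member of a good set is ever deleted, so the process ends with the greatest good set. It takes doubly exponential time.
\end{proof}

\subsection{System {\bf KS}$_\omega$ of Knowledge Sharing}

The axiom $\mathsf{Int}^-$ fails because it forgets where an update took place. Our calculus records this information.

\begin{definition}[Labelled Expressions]
Fix a countably infinite set of labels $x,y,z,\dots$. An \emph{event} is a group $G$ or a symbol $(a\sh b)_x$. A \emph{history} $\sigma$ is a finite sequence of events, and $\varepsilon$ is the empty history. The \emph{statements} are
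\[
x:_\sigma\phi,\qquad xR^\sigma_ay,\qquad y\equiv^\sigma_{a:x}z,
\]
where $\phi\in\LL_{DKR}$. \emph{Expressions} are built from statements with $\neg$, $\wedge$ and $\forall$, and are identified up to renaming of bound labels. Substitution also acts on labels inside histories.

Given a model and an assignment of states to labels, a statement with history $\sigma$ is read in the model obtained by performing the events of $\sigma$ in order. The event $G$ resolves $G$, and $(a\sh b)_x$ is the $(a\sh b)$-update at the state assigned to $x$.
\end{definition}

The statements $x:_\varepsilon p$ and $xR^\varepsilon_ay$ are \emph{primitive}. For a statement $E=(y\equiv^\sigma_{a:x}z)$ and a basic $\psi$, put
\[
E_\psi\ =\ (x:_\sigma K_a\psi)\to\bigl((y:_\sigma\psi)\leftrightarrow(z:_\sigma\psi)\bigr).
\]
Every other statement $S$ has the \emph{unfolding} $S^\circ$ given in Figure~\ref{fig:ks}, where quantified labels are fresh. By the definitions of Section~\ref{sec:theory}, $S$ is equivalent to $S^\circ$, and $E$ is true iff all $E_\psi$ are true.

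\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.93\textwidth}
\[
\begin{array}{l@{\qquad}l}
S & S^\circ\\ \hline
x:_\sigma p\quad(\sigma\neq\varepsilon) & x:_\varepsilon p\\
x:_\sigma\neg\phi & \neg(x:_\sigma\phi)\\
x:_\sigma\phi\wedge\chi & (x:_\sigma\phi)\wedge(x:_\sigma\chi)\\
x:_\sigma K_a\phi & \forall y\,(xR^\sigma_ay\to y:_\sigma\phi)\\
x:_\sigma D_G\phi & \forall y\,(\bigwedge_{a\in G}xR^\sigma_ay\to y:_\sigma\phi)\\
x:_\sigma K^a_b\phi & \forall y\,(xR^\sigma_by\wedge x\equiv^\sigma_{a:x}y\to y:_\sigma\phi)\\
x:_\sigma[a\sh b]\phi & x:_{\sigma(a\sh b)_x}\phi\\
x:_\sigma R^i_G\phi & x:_{\sigma G}\phi\\
yR_b^{\sigma(a\sh b)_x}z & yR^\sigma_bz\wedge(xR^\sigma_by\to y\equiv^\sigma_{a:x}z)\\
yR_c^{\sigma G}z\quad(c\in G) & \bigwedge_{a\in G}yR^\sigma_az\\
yR_c^{\sigma e}z\quad(\text{all other cases}) & yR^\sigma_cz
\end{array}
\]
\[
\frac{}{R^\varepsilon_a\text{ is an equivalence relation}}\qquad
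\frac{\neg\neg A}{A}\qquad\frac{A\wedge B}{A,\ B}\qquad\frac{\neg(A\wedge B)}{\neg A\mid\neg B}
\]
\[
\frac{\forall yA}{A[z/y]}\qquad\frac{\neg\forall yA}{\neg A[z/y]}\ (z\text{ new})\qquad
\frac{S}{S^\circ}\qquad\frac{\neg S}{\neg S^\circ}\qquad\frac{E}{E_\psi}
\]
\[
(\omega)\quad\frac{\neg E}{\neg E_{\psi_0}\mid\neg E_{\psi_1}\mid\cdots}\qquad\text{where }\psi_0,\psi_1,\dots\text{ lists }\LL_{IK}
\]
\end{minipage}}
\caption{The calculus {\bf KS}$_\omega$. The first rule adds the usual first-order sentence, and vertical bars separate alternatives.}\label{fig:ks}
\end{figure}

Consider sets $\Delta$ of expressions with finitely many free labels. \emph{Refutability} is defined inductively. A set that contains an expression and its negation is refutable. A set $\Delta$ is also refutable if it contains the premise, if any, of a rule instance, and adding any one alternative of that instance gives a refutable set. A label is new if it is not free in $\Delta$. We write $\Gamma\vdash\phi$ when $\{x:_\varepsilon\gamma\mid\gamma\in\Gamma\}\cup\{\neg(x:_\varepsilon\phi)\}$ is refutable.

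\begin{theorem}\label{thm:omega}
For all $\Gamma\cup\{\phi\}\subseteq\LL_{DKR}$, we have $\Gamma\vdash\phi$ iff $\Gamma\models\phi$. Moreover, validity for $\LL_{DKR}$ is in $\Pi^1_1$.
\end{theorem}
\begin{proof}
When a rule is applied to a satisfiable set, some alternative gives a satisfiable set. By induction, refutable sets are unsatisfiable. This is soundness.

Call a set \emph{saturated} if it contains no expression together with its negation, and contains an alternative of each rule instance whose premise, if any, it contains. For $\neg\forall yA$ we only require $\neg A[z/y]$ for some $z$.

An irrefutable set extends to a saturated one. List the countably many requirements so that each occurs infinitely often. When the premise of the current requirement is present, add an alternative that keeps the set irrefutable. There is one by the definition of refutability. Each stage has finitely many free labels, so new labels are available. The union of the stages is saturated.

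A saturated set $\Delta$ is satisfiable. Take the labels as states, assign each label to itself, and make a primitive statement true iff it is in $\Delta$. Call an expression $A$ \emph{correct} if $A\in\Delta$ implies that $A$ is true and $\neg A\in\Delta$ implies that $A$ is false. Primitive statements are correct. By saturation, correctness is preserved by $\neg$ and $\wedge$, and $\forall yA$ is correct if all its instances are. In particular the relations are equivalence relations, so we have a model. Also, $S$ is correct if $S^\circ$ is, and $E$ is correct if all $E_\psi$ are.

By induction on the length of $\sigma$, the following are correct, in this order:
\begin{itemize}
\item the statements $yR^\sigma_cz$, which are primitive or unfold to $R$- and $\equiv$-statements with a shorter history;
\item the statements $x:_\sigma\psi$ with $\psi$ basic, by induction on $\psi$;
\item the statements $y\equiv^\sigma_{a:x}z$.
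\end{itemize}
An induction on $\phi$, for all $x$ and $\sigma$ at once, now shows that every $x:_\sigma\phi$ is correct. So all expressions are correct, and the model satisfies $\Delta$. This proves strong completeness.

Finally, $\phi$ is satisfiable iff some saturated set contains $x:_\varepsilon\phi$. Saturation is an arithmetical property of a set of expressions, so satisfiability is in $\Sigma^1_1$.
\end{proof}

\begin{remark}\label{rem:uniform}
Some proofs in~\cite{dong} treat the update as if it changed every $b$-cell, replacing $R_b$ by $R_b\cap{\approx_a}$. Theorem~\ref{thm:omega} and its proof also hold for this \emph{uniform} update, if $yR_b^{\sigma(a\sh b)_x}z$ is unfolded to $yR^\sigma_bz\wedge y\equiv^\sigma_{a:y}z$. So does Proposition~\ref{prop:fail}(ii). The next section concerns Definition~\ref{def:update} only.
\end{remark}

\section{Complexity of Knowledge Sharing}\label{sec:complexity}

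\begin{theorem}\label{thm:hard}
For every finite set of at least two agents, satisfiability for $\LL_{IKS}$ is $\Sigma^1_1$-hard. This holds already for formulas in which sharing operators are nested at most three deep.
\end{theorem}

A \emph{tile system} is a finite set $\mathcal T$ with relations $\mathit{Hor},\mathit{Ver}\subseteq\mathcal T^2$. A \emph{tiling} is a map $f:\mathbb N^2\to\mathcal T$ such that $(f(x,y),f(x+1,y))\in\mathit{Hor}$ and $(f(x,y),f(x,y+1))\in\mathit{Ver}$ for all $x,y$. Harel~\cite{harel} proved that it is $\Sigma^1_1$-complete to decide, given a tile system and $t_0\in\mathcal T$, whether some tiling has $f(0,y)=t_0$ for infinitely many $y$. Call a tiling \emph{recurrent} if this holds for infinitely many even $y$. Asking for a recurrent tiling gives the same problem, since the bottom row can be deleted.

We construct a formula $\Grid\wedge\Rec$ that is satisfiable iff there is a recurrent tiling. The grid points are cells. In the intended model, two identical chains of cells run beside the first column, and both are broken just above each occurrence of $t_0$ at even height. The formula $\Rec$ says that disturbing one chain always destroys the symmetry at some break. This will force a break at finite distance above the disturbance.

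\subsection{Marking Cells}

Fix two agents $a\ne b$. The letter $i$ ranges over $\{a,b\}$, and $\oi$ is the other one. A \emph{cell} now means an $a$-cell or a $b$-cell, together with its agent. Two cells are \emph{adjacent} if they belong to different agents and intersect.

We use the following atoms, called \emph{sorts}, with indices $k,l$ taken modulo $4$. Each sort $s$ has an \emph{owner} $o(s)$.
\begin{itemize}
\item The \emph{hub sort} $h$ is owned by $a$.
\item The \emph{grid sort} $g_{k,l}$ is owned by $a$ if $k+l$ is even, and by $b$ otherwise.
\item The \emph{chain sort} $c_l$ is owned by $b$ if $l$ is even, and by $a$ otherwise.
\end{itemize}
Let $S_i$ be the set of sorts owned by $i$. The \emph{compatible} pairs of sorts are
\[
\{h,s\}\ (s\in S_b),\quad\{g_{k,l},g_{k+1,l}\},\quad\{g_{k,l},g_{k,l+1}\},\quad\{c_l,g_{0,l}\},\quad\{c_l,c_{l+1}\}.
\]
For each tile $t$ we also use atoms $t^a$ and $t^b$. Define
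\[
\cut_i=\bigvee_{s\in S_{\oi}}K_is,\qquad\qquad\goal=t_0^a\wedge\bigl((g_{0,0}\wedge c_0)\vee(g_{0,2}\wedge c_2)\bigr).
\]
Let $\beta$ be the basic formula expressing the conjunction of the following conditions.
\begin{itemize}
\item[(B1)] Exactly one sort in $S_a$ and exactly one sort in $S_b$ hold, and they are compatible. For each $i$, exactly one $t^i$ holds. Also $s\to K_is$ for $s\in S_i$, and $t^i\to K_it^i$.
\item[(B2)] $\hat K_bh\wedge\neg\cut_a\wedge\neg\cut_b$.
\item[(B3)] $s\to\hat K_{o(s)}s'$, for $(s,s')$ of the form $(g_{k,l},g_{k+1,l})$, $(g_{k,l},g_{k,l+1})$ or $(c_l,g_{0,l})$.
\item[(B4)] $g_{k,l}\wedge g_{k+1,l}\to\bigvee_{(t_1,t_2)\in\mathit{Hor}}(t_1^i\wedge t_2^{\oi})$, where $i=o(g_{k,l})$; likewise for $g_{k,l+1}$ and $\mathit{Ver}$.
\item[(B5)] $g_{0,l}\wedge c_l\to K_i(g_{0,l+1}\to\hat K_{\oi}c_{l+1})$, where $i=o(g_{0,l})$.
\item[(B6)] $\goal\wedge c_l\to K_b\neg c_{l+1}$, for even $l$.
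\end{itemize}
Where $\beta$ holds, each $i$-cell has one sort in $S_i$ and one tile, and by (B2) it is adjacent to cells of at least two sorts. To \emph{mark} an $i$-cell is to perform the $(\oi\sh i)$-update at one of its states.

\begin{lemma}[Marking]\label{lem:mark}
Let $X=R_i[w]$. Suppose that each state of $X$ satisfies exactly one sort in $S_{\oi}$, and that $w$ satisfies $K_{\oi}s$ for some $s\in S_{\oi}$. After $X$ is marked at $w$, the formula $\cut_i$ holds throughout $X$. Its truth value outside $X$ is unchanged, and so is that of $\cut_{\oi}$ everywhere.
\end{lemma}
\begin{proof}
The set $K_{\oi}w$ contains $s$ and all $s\vee s'$ with $s'\in S_{\oi}$. States of $X$ that agree on these formulas have the same sort in $S_{\oi}$. So this sort is constant on each new cell inside $X$. No other cell changes.
\end{proof}

The hypotheses hold if $\beta$ holds throughout $X$. They continue to hold after updates, because updates only shrink cells.

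\subsection{Enforcing a Grid}

Write $\All\chi$ for $K_aK_b\chi$ and $\Ex\chi$ for $\hat K_a\hat K_b\chi$. Let $\Hub$ be the conjunction of
\begin{gather}
h\wedge\All\All\beta\wedge K_a[b\sh a]K_bK_aK_b(h\to\cut_a),\label{eq:hub}\\
\All\bigwedge_{e\in\agt\setminus\{a,b\}}\ \bigwedge_{i}\bigl(K_e\neg\cut_i\wedge[\oi\sh i]K_e\cut_i\bigr).\label{eq:others}
\end{gather}

\begin{lemma}\label{lem:hub}
Let $M,r\models\Hub$. Put $H=R_a[r]$ and $U=\bigcup_{x\in H}R_b[x]$. Then $U$ is closed under all relations, and $H$ is the set of $h$-states in $U$. On $U$ we have $R_e\subseteq R_a\cap R_b$ for every agent $e\notin\{a,b\}$.
\end{lemma}
\begin{proof}
By (B1), $h$ holds throughout $H$. Consider a path $xR_byR_azR_bz'$ such that $x\in H$, the state $z'$ satisfies $h$, and either $y=z$ or $y\notin H$. The path survives when $H$ is marked at $x$. By (\ref{eq:hub}), $z'$ satisfies $\cut_a$ afterwards, while by $\All\All\beta$ it did not before. Lemma~\ref{lem:mark} gives $z'\in H$.

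Taking $y=z=z'$ shows that every $h$-state of $U$ lies in $H$. Next let $y\in U\setminus H$ and $yR_az$. By (B2), $R_b[z]$ contains an $h$-state $z'$. Then $z'\in H$, so $z\in U$. Thus $U$ is closed under $R_a$, and it is closed under $R_b$ by definition.

Finally, let $w\in U$ and $wR_ew'$. By (\ref{eq:others}), marking $R_i[w]$ at $w$ changes the value of $\cut_i$ at $w'$. Hence $w'\in R_i[w]$ for both $i$.
\end{proof}

In a model of $\Hub$, we consider only states and cells in $U$ from now on. Thus $\All\chi$ holds at $r$ iff $\chi$ holds everywhere. In particular $\beta$ holds everywhere. The cell $H$ is the only cell of sort $h$, and it is adjacent to every $b$-cell.

A \emph{pattern} is a sequence $s_0,\dots,s_n$ of sorts, with $n\geq2$, in which consecutive sorts are compatible, $s_n=s_0$, and $s_j\neq s_0$ for $0<j<n$. Its \emph{loop formula} is
\[
\All\Bigl(s_0\wedge s_1\to[o(s_1)\sh o(s_0)]\,K_{o(s_1)}\bigl(s_2\to\cdots K_{o(s_{n-1})}(s_n\to\cut_{o(s_0)})\cdots\bigr)\Bigr).
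\]

\begin{lemma}\label{lem:loop}
Let $M,r\models\Hub$. The loop formula holds at $r$ iff every sequence $X_0,\dots,X_n$ of consecutively adjacent cells with sorts $s_0,\dots,s_n$ has $X_n=X_0$.
\end{lemma}
\begin{proof}
The formula chooses any state of any such $X_0\cap X_1$ and marks $X_0$. Cells of the sorts $s_1,\dots,s_{n-1}$ are unaffected. So the nested modalities range over the states of $X_{n-1}\cap X_n$, for all continuations $X_2,\dots,X_n$ in $M$. By (B2) and Lemma~\ref{lem:mark}, such a state satisfies $\cut_{o(s_0)}$ iff $X_n=X_0$.
\end{proof}

Let $\Grid$ be the conjunction of $\Hub$ and the loop formulas of these patterns:
\begin{itemize}
\item[(L1)] $s,\ s',\ s$, where $s$ is a grid sort and $s'\neq h$ is compatible with $s$;
\item[(L2)] $g_{k+1,l+1},\ g_{k+1,l},\ g_{k,l},\ g_{k,l+1},\ g_{k+1,l+1}$;
\item[(L3)] $g_{0,l+1},\ c_{l+1},\ c_l,\ g_{0,l},\ g_{0,l+1}$.
\end{itemize}
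Let $M,r\models\Grid$. By (B3) and (L1), a cell $P$ of sort $g_{k,l}$ has a unique neighbour $\rt(P)$ of sort $g_{k+1,l}$ and a unique neighbour $\up(P)$ of sort $g_{k,l+1}$. Likewise, a chain cell $Y$ has a unique grid neighbour $\pi(Y)$.

\begin{lemma}\label{lem:grid}
Let $M,r\models\Grid$.
\begin{enumerate}
\item The maps $\rt$ and $\up$ are injective and commute. For any grid cell $O$, assigning to $(x,y)$ the tile of $\rt^x\up^y(O)$ gives a tiling.
\item If $Y$ and $Y'$ are adjacent cells of sorts $c_l$ and $c_{l+1}$, then $\pi(Y')=\up(\pi(Y))$.
\end{enumerate}
\end{lemma}
\begin{proof}
Injectivity follows from (L1). For commutation, apply (L2) to the sequence $\up(\rt(P))$, $\rt(P)$, $P$, $\up(P)$, $\rt(\up(P))$. The tiles match by (B4). For (ii), apply (L3) to $\pi(Y')$, $Y'$, $Y$, $\pi(Y)$, $\up(\pi(Y))$.
\end{proof}

\subsection{Enforcing Recurrence}

Define
\begin{align*}
\Twin&=[b\sh a][a\sh b]\hat K_a\neg\cut_b,\\
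\Rec&=\hat K_ac_0\ \wedge\ \All(\goal\to\Twin)\ \wedge\ K_a\bigl(c_0\vee c_2\to[a\sh b]\,\Ex(\goal\wedge\neg\Twin)\bigr).
\end{align*}
The formula $\Twin$ says that the current $a$-cell meets a second $b$-cell, not yet marked, in which $b$ has the same knowledge.

\begin{lemma}\label{lem:twin}
Let $M,r\models\Hub$. Let $N$ result from $M$ by marking a $b$-cell $X$, or let $N=M$ and $X=\emptyset$. Then $N,u\models\Twin$ iff some $v\in R_a[u]\setminus(R_b[u]\cup X)$ satisfies $v\approx_bu$ in $N$. Here $R_a$ and $R_b$ are the relations of $M$.
\end{lemma}
\begin{proof}
In $N$, the formula $\cut_b$ holds exactly on $X$. The first update in $\Twin$ does not change this, and it reduces the $a$-cell of $u$ to the states $v\in R_a[u]$ with $v\approx_bu$ in $N$. The second update leaves this $a$-cell alone. By Lemma~\ref{lem:mark}, it makes $\cut_b$ true exactly on $R_b[u]\cup X$.
\end{proof}

The next lemma is the central step. All cells are within a few steps of each other through $H$, so a mark is visible from everywhere. But a route through a cell that two states have in common cannot distinguish these states. Only routes along the chains can do so.

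\begin{lemma}[Finite Distance]\label{lem:distance}
Let $M,r\models\Grid$, and let $N$ result from marking a $b$-cell $X$ of a chain sort. Suppose that $u$ satisfies $\goal\wedge\Twin$ in $M$ and $\neg\Twin$ in $N$. Then $R_a[u]=\up^d(\pi(X))$ for some $d\in\mathbb N$.
\end{lemma}
\begin{proof}
All cells below are cells of $M$. Put $P=R_a[u]$, and let $\mathcal C$ be the set of chain cells $Y$ with $\up^d(\pi(Y))=P$ for some $d\in\mathbb N$. Suppose for a contradiction that $X\notin\mathcal C$.

\emph{Step 1: a chain cell $Y'$ adjacent to a member $Y$ of $\mathcal C$ belongs to $\mathcal C$.}
Let $Y$ have sort $c_l$, and let $\up^d(\pi(Y))=P$. If $Y'$ has sort $c_{l-1}$, then $\up^{d+1}(\pi(Y'))=P$ by Lemma~\ref{lem:grid}(ii). Otherwise $Y'$ has sort $c_{l+1}$. If $d$ were $0$, the states of $Y\cap P$ would satisfy $\goal$, contrary to (B6). So $d\geq1$ and $\up^{d-1}(\pi(Y'))=P$.

Call two cells \emph{parallel} if they belong to $\mathcal C$ and have the same image under $\pi$. Call two states \emph{matched} if, for each $i$, their $i$-cells are parallel or are one and the same hub or grid cell. None of these cells is $X$, so all of them are also cells of $N$.

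\emph{Step 2: states with the same sorts that lie in parallel cells are matched.}
Let them lie in the parallel $i$-cells $Y_1$ and $Y_2$. Their $\oi$-cells $Z_1$ and $Z_2$ have the same sort. If it is $h$, both are $H$. If it is a grid sort, both are $\pi(Y_1)=\pi(Y_2)$. If it is a chain sort, both belong to $\mathcal C$ by Step 1. In that case $\pi(Z_1)=\pi(Z_2)$, by Lemma~\ref{lem:grid}(ii) and the injectivity of $\up$.

Fix a finite set $A$ of atoms that contains all sorts. Let $\sim^M_n$ and $\sim^N_n$ denote $n$-bisimilarity over $A$, for the relations of all agents, in $M$ and in $N$.

\emph{Step 3: if $w_1,w_2$ are matched and $w_1\sim^M_nw_2$, then $w_1\sim^N_nw_2$.}
We use induction on $n$. The case $n=0$ holds because the valuation is unchanged. For $n+1$, consider a move from $w_1$ to $w_1'$ in $N$; moves from $w_2$ are symmetric.
\begin{itemize}
\item If it is a move of agent $i$ and the two states have the same $i$-cell, answer with $w_1'$ itself.
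\item If it is a move of agent $i$ and the $i$-cells are parallel, choose $w_2'\in R_i[w_2]$ with $w_1'\sim^M_nw_2'$. The new states are matched by Step 2, and the induction hypothesis applies.
\item If it is a move of an agent $e\notin\{a,b\}$, choose $w_2'\in R_e[w_2]$ with $w_1'\sim^M_nw_2'$. By Lemma~\ref{lem:hub}, neither move leaves the current $a$-cell or $b$-cell. So the new states are matched, and the induction hypothesis applies.
\end{itemize}
Each answer is a move in $N$, since the class used is unchanged.

\emph{Step 4: $\Twin$ holds at $u$ in $N$.}
By Lemma~\ref{lem:twin}, there is $v\in P\setminus R_b[u]$ with $v\approx_bu$ in $M$. The cells $R_b[u]$ and $R_b[v]$ have the same chain sort and are adjacent to $P$. So they are parallel, and in particular $v\notin X$.

As $A$ and $\agt$ are finite, each $n$-bisimilarity class is defined by a basic formula~\cite{brv}. Hence $R_b[u]$ and $R_b[v]$ meet the same $\sim^M_n$-classes. By Steps 2 and 3, they meet the same $\sim^N_n$-classes. This holds for every $n$ and every finite $A$ containing the sorts, so $v\approx_bu$ in $N$. Lemma~\ref{lem:twin} gives $N,u\models\Twin$, a contradiction.
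\end{proof}

\begin{proposition}\label{prop:to}
If $\Grid\wedge\Rec$ is satisfiable, there is a recurrent tiling.
\end{proposition}
\begin{proof}
Let $M,r\models\Grid\wedge\Rec$. There is a cell of sort $c_0$. Let $O$ be its grid neighbour, and let $f$ be the tiling with origin $O$ from Lemma~\ref{lem:grid}. Let $y$ be even. By (B5) and induction, $\up^y(O)$ is adjacent to a chain cell $X$. This is a $b$-cell of sort $c_0$ or $c_2$, and it contains a state of $H$.

Mark $X$ at that state. By the third conjunct of $\Rec$, some state $u$ then satisfies $\goal\wedge\neg\Twin$. Since $\goal$ is Boolean, the second conjunct shows that $u$ satisfies $\goal\wedge\Twin$ in $M$. By Lemma~\ref{lem:distance}, $R_a[u]=\up^{y+d}(O)$ for some $d$. This is an $a$-cell with tile $t_0$. So $y+d$ is even and $f(0,y+d)=t_0$. As $y$ was arbitrary, $f$ is recurrent.
\end{proof}

\begin{proposition}\label{prop:from}
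If there is a recurrent tiling, then $\Grid\wedge\Rec$ is satisfiable.
\end{proposition}
\begin{proof}
Let $f$ be recurrent. Call $y$ a \emph{break} if $y$ is even and $f(0,y)=t_0$. Form a graph with a vertex $H$ of sort $h$, vertices $P_{x,y}$ of sort $g_{x,y}$, and vertices $C^0_y,C^1_y$ of sort $c_y$, for $x,y\in\mathbb N$. The tile of $P_{x,y}$ is $f(x,y)$, and all other vertices have the tile $t_0$. The edges join
\begin{itemize}
\item $P_{x,y}$ to $P_{x+1,y}$ and to $P_{x,y+1}$;
\item $C^j_y$ to $P_{0,y}$, and also to $C^j_{y+1}$ unless $y$ is a break;
\item $H$ to every vertex whose sort is owned by $b$.
\end{itemize}
Each edge has one end owned by $a$ and one owned by $b$. Take the edges as states. Two edges are $R_i$-related when they have the same $i$-end, and all other agents have the identity relation. So the cells correspond to the vertices. An edge satisfies the sorts of its ends, the atom $t^i$ for the tile $t$ of its $i$-end, and no other atoms. Let $r$ be an edge at $H$.

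Conditions (B1) and (B3)--(B6) hold by construction. For (B2), every $b$-vertex is adjacent to $H$, and we check that every vertex has neighbours of two sorts. This is clear for $H$ and for the $P_{x,y}$. The vertex $C^j_y$ is adjacent to $P_{0,y}$, and also to $H$ if $y$ is even and to $C^j_{y+1}$ if $y$ is odd. So $\beta$ holds everywhere, and Lemma~\ref{lem:mark} gives $\Hub$ at $r$.

The grid neighbours of a grid vertex have different sorts, which determine their directions. A chain vertex has just one grid neighbour. Hence all sequences with the patterns (L1)--(L3) return to their first vertex, and $\Grid$ holds by Lemma~\ref{lem:loop}.

The first conjunct of $\Rec$ is clear. The $\goal$-states are the edges $u^j_z$ between $C^j_z$ and $P_{0,z}$, where $z$ is a break. Exchanging the two chains is an automorphism of the model, so $u^0_z\approx_bu^1_z$. Lemma~\ref{lem:twin} gives the second conjunct.

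For the third, let $N$ result from marking $C^j_y$ at its edge to $H$, where $y$ is even. Let $z\geq y$ be the least break. Define
\[
\delta_y=\cut_b,\qquad\delta_{n+1}=\hat K_{o(c_{n+1})}(c_n\wedge\delta_n)\quad(y\le n<z).
\]
By induction on $n$, the formula $\delta_n$ is true in $N$ at all edges of $C^j_n$ and false at all edges of $C^{1-j}_n$. Since $z$ is even, $\delta_z$ is a Boolean combination of basic formulas $K_b\chi$. Thus $u^0_z\not\approx_bu^1_z$ in $N$. No other edge at $P_{0,z}$ satisfies $c_z$, so $\Twin$ fails at $u^{1-j}_z$ by Lemma~\ref{lem:twin}. The cells $H$ and $C^{1-j}_z$ are unchanged, so this state witnesses $\Ex(\goal\wedge\neg\Twin)$.
\end{proof}

The formula $\Grid\wedge\Rec$ is computable from the tile system and $t_0$, and its sharing operators are nested at most three deep. Propositions~\ref{prop:to} and~\ref{prop:from} therefore prove Theorem~\ref{thm:hard}.

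\subsection{Finite Models}

\begin{theorem}\label{thm:finite}
Assume at least two agents, and consider the $\LL_{IKS}$-formulas without nested sharing operators. Their validity problem is undecidable, and the set of those valid on all finite models is not recursively enumerable.
\end{theorem}
\begin{proof}
A model of $\Grid$ contains a grid cell, since the $b$-cell of $r$ is one or is adjacent to one. So it yields a tiling. Conversely, any tiling yields a model of $\Grid$ by the construction in Proposition~\ref{prop:from}, with the chain vertices omitted. The existence of a tiling is undecidable~\cite{berger}.

In a finite model of $\Grid$, the maps $\rt$ and $\up$ are commuting permutations of a finite set. So the tiling is periodic in both directions. Conversely, such a tiling gives a tiling of a torus whose sides are multiples of $4$. The construction without chains, applied to this torus, gives a finite model of $\Grid$. Thus $\neg\Grid$ is valid on finite models iff there is no periodic tiling. The set of tile systems with a periodic tiling is recursively enumerable and undecidable~\cite{gurevich}, so its complement is not recursively enumerable.
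\end{proof}

This proof uses $K_aw$ only through Lemma~\ref{lem:mark}. So Theorem~\ref{thm:finite} holds for every choice of shareable formulas that includes the Boolean ones.

Theorems~\ref{thm:static}, \ref{thm:omega}, \ref{thm:hard} and~\ref{thm:finite} together prove Theorem~\ref{thm:main}, since each of the four dynamic languages lies between $\LL_{IKS}$ and $\LL_{DKR}$.

\section{Related Work}\label{sec:related}

\subsection{Sharing Formulas and Sharing Relations}

The languages and the update studied here are due to Dong~\cite{dong}. Updates by intersection of relations have complete axiomatizations~\cite{aw,bs}, and Baltag and Smets~\cite{bs} prove decidability for several such logics. The difference between intersecting relations and communicating formulas goes back to work on the principle of full communication~\cite{hlm,roelofsen}. Galimullin and Kuijer~\cite{gk24} compare the strength of twelve notions of distributed knowledge. For a pair of agents, their two notions based on simultaneously sharing sets of formulas are expressed by $K^a_b\phi\wedge K^b_a\phi$ and $K^a_b\phi\vee K^b_a\phi$. Theorem~\ref{thm:static} therefore decides these as well.

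\subsection{Methods for Completeness}

Unravelling a pre-model into a tree is the standard method for distributed knowledge~\cite{fhv}. Elimination of sets of types realized in equivalent states is taken from work on interpolant existence~\cite{artale}. We combine the two with the naming construction of Lemma~\ref{lem:real}. The calculus $\mathbf{KS}_\omega$ applies familiar tools. Labels with histories occur in tableaux for public announcements~\cite{balbiani}, and Li's translation~\cite{li} records the places of local updates. The completeness proof is the model existence argument of infinitary logic~\cite{keisler}.

\subsection{Link Deletion and Undecidability}

Our hub is a version of the spy point of Blackburn and Seligman~\cite{spy}. Using deleted links to remember a position is known from undecidability proofs for relation-changing logics~\cite{afhm}. The closest result is Li's theorem that local definable link deletion is undecidable over arbitrary relational models~\cite{li}. That logic translates into first-order logic and is therefore recursively axiomatizable. Theorem~\ref{thm:hard} rules this out for knowledge sharing, already with two equivalence relations.

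High undecidability has been obtained for dynamic epistemic logics with iteration~\cite{mm}, and for arbitrary announcements with common knowledge~\cite{gk23}. French and van Ditmarsch~\cite{fvd} use indistinguishability by formulas to enforce a grid. In Lemma~\ref{lem:distance}, the loss of indistinguishability under a local update is used to enforce finite distance.

\section{Conclusions}\label{sec:con}

With at least two agents, and with basic formulas as the content of communication, the logics of knowledge pooling fall into two groups. The static ones are decidable and have finitary, weakly complete axiomatizations. Those with the local sharing operator are $\Pi^1_1$-complete, and have a strongly complete calculus with one infinitary rule. The lower bound passes to every conservative extension of the logic of $\LL_{IKS}$. So any such extension intended for reasoning about permission has to restrict its formulas or its models if validity is to be decidable.

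Two questions remain open. We have not shown that the doubly exponential bound for the static languages is optimal. Nor have we determined whether the uniform update of Remark~\ref{rem:uniform} has a decidable logic, since our reduction depends on marking a single cell.

\end{document}
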